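# Asymptotically Most Powerful Tests for Separating Sample Selection from Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract** Observed quantiles may depend on the propensity score because of sample selection or because a predictor has been omitted. This paper derives the exact local power envelope for telling the two apart. The null is the threshold crossing selection model, with an unrestricted latent distribution and a propensity score known up to an error that is large relative to the misspecification. The alternatives are piecewise Lipschitz perturbations of a model with a smooth positive copula density, atomless regressors, and a propensity score bounded away from zero. The envelope is determined by the least dependence between outcome and instrument that can be achieved by imputing the missing outcomes. Only individuals with propensity score close to one contribute to it. We then consider regularly varying propensity score tails, no covariates, and an omitted predictor with finitely many values. Here a single test has uniform asymptotic size control for any first step estimator and, if that estimator has small relative error near one, attains the envelope for all directions and local magnitudes of misspecification simultaneously.

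## 1 Introduction

Wages, test scores and many other outcomes are recorded only for a self-selected part of the population (Heckman, 1979). Corrections for selection in quantile models, such as that of Arellano and Bonhomme (2017), attribute to selection any dependence of the observed quantiles on an instrument. An omitted predictor can produce the same dependence. Corradi and Gutknecht (2019) propose to separate the two explanations using individuals whose propensity score is close to one. They allow this set to be thin, as in Khan and Tamer (2010), and make no claim of optimality. Their proposal discards almost the whole sample. It is therefore natural to ask whether this is necessary, and how much power the best test can have.

In this paper we answer both questions for local misspecification of a selection model with a smooth positive copula density. We require size control for every latent distribution and every propensity score within $\rho_n$ of a first step estimate. Suppose the misspecification is of smaller order than $\rho_n$. Then, under the regularity conditions below, the best asymptotic power at level $\alpha$ is
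$$\Phi\big(\sqrt{nJ_n}-\zeta_\alpha\big),$$
where $\zeta_\alpha$ is the upper $\alpha$ quantile of the standard normal distribution and $J_n$ is the value of an explicit quadratic program. An individual contributes to $J_n$ only if her probability of not being selected is at most of the order of the misspecification. In this sense identification at infinity is necessary, and the threshold crossing structure adds no local power to the exclusion restriction.

Our second result is that the envelope can be attained without knowing the alternative. In regular problems an omnibus test cannot be efficient in all directions (Janssen, 2000). Here, individuals slightly farther from the boundary cannot justify a rejection, but they do reveal which alternative to test against. For regularly varying tails, a discrete omitted predictor, no covariates and a first step with small relative error near one, this yields an asymptotically uniformly most powerful test.

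The restriction behind $J_n$ is that of Manski (1990), for which Kitagawa (2010) gives a test. The stronger implications of threshold crossing (Heckman and Vytlacil, 2005) are tested by Kitagawa (2015), Carr and Kitagawa (2023) and Coulibaly et al. (2024), using discrete instruments or parametric and semiparametric structure. For parameters identified at infinity, Chamberlain (1986) shows that regular information vanishes, Andrews and Schafgans (1998) study trimmed estimators, and Armstrong (2015) derives adaptive testing rates. Exact power bounds are available for convex classes in Gaussian regression (Armstrong and Kolesár, 2018). Our null is not convex, and the main step is to show that it can be replaced locally by Manski's convex restriction. To our knowledge, neither the envelope nor a test attaining it was known.

Several devices are borrowed. Treating the first step as a black box follows Balakrishnan et al. (2023). Hiding randomization in a continuous regressor follows Shah and Peters (2020) and Barber (2020), and the resulting random thresholds resemble the proxy instruments of Hernán and Robins (2006). Worst case imputation is as in Horowitz and Manski (2000). Learning a score on a vanishing subsample goes back at least to Bickel (1982); see also Heller et al. (2009).

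Section 2 describes the set-up. Section 3 derives the envelope, and Section 4 constructs the adaptive test. Section 5 solves an example and Section 6 concludes. Proofs are in Appendix A.

## 2 Set-Up

We observe $z_i\in\mathbb R^d$, a selection indicator $s_i$, and an outcome $y_i$ when $s_i=1$. The covariates $x_i$ are a possibly empty subvector of $z_i$. The null hypothesis says that, for some measurable $\tilde p$ and latent $(y_i^*,v_i)$,
$$s_i=1\{v_i\le \tilde p(z_i)\},\qquad y_i=y_i^*\ \text{ if } s_i=1,\qquad (y_i^*,v_i)\perp z_i\mid x_i,\qquad v_i\mid x_i\sim U(0,1).\tag{1}$$
The latent distribution is otherwise unrestricted.

This differs from the second null of Corradi and Gutknecht (2019), which equates the quantiles at propensity score one with those of the whole selected population. That equality can fail under (1). For instance, if $y_i^*=v_i$ and the propensity score is uniform, the two medians are $1/2$ and $1-1/\sqrt2$.

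Fix a law $\mu$ for $z_i$ and a function $p$, and write
$$t(z)=1-p(z),\qquad G(r)=\mu\{t\le r\}.$$
Let $H_0(\rho)$ be the set of laws satisfying (1) with $z_i\sim\mu$ and $\sup_z|\tilde p(z)-p(z)|\le\rho$. Thus $p$ plays the role of a first step estimate that is trusted up to $\rho$, and $H_0(1)$ leaves the propensity score unrestricted. Fix $\alpha\in(0,1/2)$. Possibly randomized tests $T_n$ are *valid* on $H_0(\rho_n)$ if
$$\limsup_{n\to\infty}\ \sup_{Q\in H_0(\rho_n)}E_QT_n\le\alpha .$$

Under the alternative $P_n$, we have $z_i\sim\mu$ and the propensity score is $p$. We measure outcomes by their ranks $u_i=F(y_i|x_i)$ in a benchmark distribution $F$. Given $z_i=z$, the rank has on $\{s_i=1\}$ the subdensity
$$h_n(u|z)=\int_0^{p(z)}c(u,v)\,dv+g_n(u,z),\qquad \int_0^1g_n(u,z)\,du=0.\tag{2}$$
The first term is a selection model with copula density $c$. The second is the misspecification.

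To allow jumps at a fixed, possibly empty, finite set of ranks $\mathcal T\subset(0,1)$, put
$$R(u)=\frac{u+\sum_{\tau\in\mathcal T}1\{u>\tau\}}{1+|\mathcal T|},\qquad \operatorname{Lip}(g)=\sup_{u\ne u'}\frac{|g(u)-g(u')|}{|R(u)-R(u')|},\qquad \|g\|=\sup|g|+\operatorname{Lip}(g).$$
We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$.

## 3 Power Envelope

Imputing the missing outcomes at $z$ turns $h_n(\cdot|z)$ into an element of
$$\mathcal A_z=\Big\{k\in L^2[0,1]:\ k\ge h_n(\cdot|z),\ \int k=1\Big\}.$$
Manski's restriction is that these sets have a common element for each $x$. We measure its failure by
$$J_n=\inf_f\ E\Big[\min_{k\in\mathcal A_{z_i}}\|k-f(\cdot|x_i)\|_2^2\Big].\tag{3}$$
Lemma 1 provides a minimizer $f_n$. The residual $k-f_n$ at the optimum is
$$\psi_n(u,z)=\max\{h_n(u|z)-f_n(u|x),\,-a(z)\},\tag{4}$$
where $a(z)\ge0$ makes it integrate to zero in $u$. We call $\psi_n$ the efficient score.

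Given scores $\psi_i(y)$ bounded in absolute value by $B_n$, impute the least favorable values:
$$\psi_i^-=s_i\psi_i(y_i)+(1-s_i)\inf_y\psi_i(y),\qquad \psi_i^+=s_i|\psi_i(y_i)|+(1-s_i)\sup_y|\psi_i(y)|.$$
For a sequence $\kappa_n\to\infty$, and with $0/0=0$, our tests reject when
$$Z_n=\frac{\sum_i\psi_i^-}{\max\big\{(\sum_i(\psi_i^+)^2)^{1/2},\ \kappa_nB_n\big\}}>\zeta_\alpha.\tag{5}$$

We use the following assumptions.

**A.1** The observations are i.i.d., $\mu$ has no atoms, and $\inf_zp(z)>0$.

**A.2** $F(\cdot|x)$ is continuous and strictly increasing. The copula density $c$ is strictly positive and twice continuously differentiable on $[0,1]^2$.

**A.3** There is a positive sequence $\gamma_n\to0$ such that:

(a) for every $\varepsilon>0$ there is $K_\varepsilon$ with $\|g_n(\cdot,z)\|\le K_\varepsilon\gamma_n+\varepsilon t(z)$ for all $z$ and all large $n$;

(b) $n\gamma_n^2G(K\gamma_n)=O(1)$ for every $K$.

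**A.4** $\rho_n\le1$ and $\gamma_n+\sup_z\|g_n(\cdot,z)\|=o(\rho_n)$.

Assumption **A.1** allows a discrete instrument if some covariate is continuous. Assumption **A.2** covers random selection and the Frank copula, but not a Gaussian copula with nonzero correlation. The leading case of **A.3**(a) is $\|g_n\|=O(\gamma_n)$. An example is a location model with logistic errors and an omitted term $\gamma_nw(z_i)$ with $w$ bounded. Part (b) makes the alternative local. Assumption **A.4** says that the first step error is large relative to the misspecification.

**Theorem 1:** *Let **A.1**–**A.4** hold. Every sequence of tests that is valid on $H_0(\rho_n)$ satisfies*
$$E_{P_n}T_n\le\Phi\big(\sqrt{nJ_n}-\zeta_\alpha\big)+o(1).$$

**Theorem 2:** *Let **A.1**–**A.3** hold. Use (5) with $\psi_i(y)=\psi_n(F(y|x_i),z_i)$, $B_n=\sup|\psi_n|$ and $\kappa_n=\gamma_n^{-1/2}$. Then*

*(i) the test is valid on $H_0(1)$;*

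*(ii) if $\liminf nJ_n>0$, its power against $P_n$ is $\Phi(\sqrt{nJ_n}-\zeta_\alpha)+o(1)$.*

When $nJ_n\to0$ the trivial test attains the bound. The two theorems therefore give the exact envelope. It does not depend on $\rho_n$, so a guarantee on the first step that satisfies **A.4** buys no local power.

The efficient score vanishes when $t(z)>C\gamma_n$, for a constant $C$. If $p$ is bounded away from one, then $J_n=0$ eventually and power is trivial, even when $n\gamma_n^2\to\infty$.

The reason is that small unobserved movements of the threshold, combined with a suitable ordering of the individuals near it, reproduce a small smooth omitted effect exactly. Near propensity score one there are too few unselected individuals for this to work. The proof shows that the only obstacle there, to first order, is that their outcome density must be nonnegative.

A condition such as **A.4** is needed.

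**Proposition 1:** *Let the observations be i.i.d. and $g_n=\gamma_nm$, with $m$ bounded and $E\int\operatorname{Var}(m(u,z_i)\mid x_i,p(z_i))\,du>0$. If $\rho_n=o(\gamma_n)$ and $n\gamma_n^2\to\infty$, then some test valid on $H_0(\rho_n)$ has power tending to one.*

## 4 Adaptive Test

The test in Theorem 2 depends on the alternative and on $\mu$. We remove this dependence in the following setting.

**A.5** There are no covariates, and $G$ is regularly varying at zero with index $1+\eta$, where $\eta>-1$. A known function $w(z)$ takes finitely many values $j$, and $\mu\{w=j,\,t\le r\}/G(r)\to\pi_j>0$ as $r\to0$. For functions $m_j$ with $\|m_j\|<\infty$ and $\int m_j=0$, and a constant $C$,
$$\|g_n(\cdot,z)\|\le C\gamma_n,\qquad \sup_u|g_n(u,z)-\gamma_nm_{w(z)}(u)|\le C\gamma_n(\gamma_n+t(z)).$$
Finally, $\gamma_n/\delta_n\to\theta\in[0,\infty)$, where $n\delta_n^2G(\delta_n)\to1$.

The logistic example has $m_j(u)=j(2u-1)$. Assumption **A.5** implies **A.3**, and $\delta_n=n^{-1/(3+\eta)+o(1)}$.

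For $e$ with $\int e\le0$, let $D(e)=\min\{\|k\|_2^2:k\ge e,\ \int k=0\}$. Define
$$J_\infty=\inf_{\|\varphi\|<\infty,\ \int\varphi=0}\ \sum_j\pi_j\int_0^\infty D\big(m_j-r\,c(\cdot,1)-\varphi\big)\,(1+\eta)r^\eta\,dr.$$

**Theorem 3:** *Under **A.1**, **A.2** and **A.5**, $nJ_n\to\theta^{3+\eta}J_\infty$. Moreover, $J_\infty>0$ if and only if the $m_j$ are not all equal.*

Corradi and Gutknecht (2019) consider $0\le\eta<1$ and require a first step error of order $o_p(n^{-1/4})$. In that range $\delta_n=o(n^{-1/4})$, so **A.4** holds for some $\rho_n=o(n^{-1/4})$. Such a rate guarantee alone therefore does not permit a test of (1) to beat the envelope.

We now construct the test. Let $\hat p$ be a $[0,1]$-valued first step estimate independent of the sample, and put $\hat t_i=1-\hat p(z_i)$. Let $L=3+\lfloor\log\log n\rfloor$. Set aside two pilot subsamples of size $\lfloor n/L\rfloor$, and call the rest the main subsample.

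1. Let $\hat\delta=\inf\{r>0:\ r^2\,\#\{i\le n:\hat t_i\le r\}\ge1\}$ and $b=\hat\delta\log n$. In all three subsamples, keep only individuals with $\hat t_i\le b$.
2. Cut the real line into intervals $I_1,\dots,I_L$ at the empirical $l/L$ quantiles of the outcomes observed in the first pilot.
3. In the second pilot, for each $l$ and each value of $w$, regress $Ls_i1\{y_i\in I_l\}$ on a constant and $\hat t_i$. For each main individual, collect the fitted values at $(w(z_i),\hat t_i)$ in $\hat h_i\in\mathbb R^L$. Add a constant to $\hat h_i$ so that its entries average $\hat p(z_i)$.
4. On the main subsample, minimize $\sum_i|k_i-\bar k|^2$ over vectors $k_i\ge\hat h_i$ whose entries average one, where $\bar k$ is the mean of the $k_i$. Put $\hat\psi_i(y)=k_{il}-\bar k_l$ for $y\in I_l$.
5. Apply (5) to the main subsample with these scores, $B_n=\max_i\sup|\hat\psi_i|$ and $\kappa_n=\log n$.

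If a step is undefined, do not reject. Step 4 is a convex quadratic program whose residuals are unique. The next assumption is needed only for power.

**A.6** Under $P_n$, $\ \sup_z|\hat p(z)-p(z)|/(t(z)+\delta_n)=O_p((\log n)^{-2})$.

This is a bound on relative error. Near one it asks for more than a uniform rate of $n^{-1/4}$ when $\eta<1$, and away from one it asks for much less. Estimating $p$ on a further $o(n)$ observations leaves the limit in Theorem 3 unchanged.

**Theorem 4:** *Suppose there are no covariates and the observations are i.i.d.*

*(i) The asymptotic size of the test is at most $\alpha$, uniformly over all laws satisfying (1), all distributions of $z_i$, and all $\hat p$.*

*(ii) Let **A.1**, **A.2**, **A.5** and **A.6** hold, with $\theta>0$ and the $m_j$ not all equal. Then the power against $P_n$ converges to*
$$\Phi\big(\theta^{(3+\eta)/2}J_\infty^{1/2}-\zeta_\alpha\big).$$

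The test uses no knowledge of $\eta$, $\theta$, the $m_j$, $c$, $F$ or $\mu$. By Theorems 1 and 3, no test valid on $H_0(\rho_n)$ with $\delta_n=o(\rho_n)$ has higher limiting power against any one of these alternatives, even a test designed for that alternative.

## 5 Illustration

Suppose there are no covariates, selection is random ($c\equiv1$), and $w=\pm1$ with equal probabilities, independently of $p(z_i)$. Let the omitted predictor move probability across the median:
$$g_n(u,z)=\gamma_nw\operatorname{sgn}(u-\tfrac12),\qquad \operatorname{sgn}(0)=-1.$$
With $f_n\equiv1$, formula (4) gives $\psi_n=(\gamma_n-t)_+\,w\operatorname{sgn}(u-\frac12)$. This has mean zero over $z$, which is the first order condition for (3). Hence
$$J_n=E(\gamma_n-t(z_i))_+^2,\qquad\text{and under A.5}\qquad J_\infty=\frac{2}{(2+\eta)(3+\eta)}.$$
With $q_{1/2}$ the benchmark median, the efficient numerator is
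$$\sum_i(\gamma_n-t_i)_+\big\{s_iw_i\operatorname{sgn}(y_i-q_{1/2})-(1-s_i)\big\}.$$
The optimal kernel is thus triangular and peaks at propensity score one. Its bandwidth equals the size of the misspecification, and every unselected individual in the window counts against rejection.

For orders of magnitude, take $p(z_i)\sim U(1/2,1)$ and $\gamma_n=0.05$. Then $J_n=2\gamma_n^3/3$, and the limiting formula calls for about 74,000 observations for power 0.8 at level 0.05. If $p$ were known exactly, the normal approximation for $\sum_is_iw_i\operatorname{sgn}(y_i-q_{1/2})/p(z_i)$ would call for about 1,800.

## 6 Conclusion

Under our regularity conditions, when the first step error dominates the misspecification, the local power for separating selection from misspecification is determined by individuals with propensity score close to one. We have computed this power exactly. In the setting of Section 4, one test attains it against all the local alternatives considered.

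The results do not cover $\rho_n\asymp\gamma_n$, benchmark copulas that degenerate at the boundary, or nulls with a known smoothness bound on the latent distribution. The tuning sequences in Section 4 are chosen for asymptotic efficiency, and we make no claim about their finite sample performance.

## Appendix A

We write $\gamma=\gamma_n$, $\delta=\delta_n$, $\underline c=\min c$, and
$$e(\cdot,z)=h_n(\cdot|z)-1=g_n(\cdot,z)-\int_{p(z)}^1c(\cdot,v)\,dv,$$
so that $\int e=-t$. Constants $C$ may change from line to line and do not depend on $n$ or $z$. Statements hold for all large $n$.

### Auxiliary Lemmas

Let $\varphi$ be bounded with $\int\varphi=0$. Its $L^2$ projection on $\{k\ge e,\ \int k=0\}$ is
$$k^*=\max\{e,\varphi-a\},\tag{6}$$
where $a\ge0$ is the smallest number for which $\int k^*=0$. Such an $a$ exists by continuity. To verify (6), put $\psi=k^*-\varphi$. Then $\psi+a\ge0$, and $k^*=e$ wherever $\psi+a>0$. Hence $\langle\psi,k-k^*\rangle=\langle\psi+a,k-k^*\rangle\ge0$ for every feasible $k$.

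The function $\ell=k^*-e\ge0$ has integral $t$ and is positive only where $\psi=-a=\inf\psi$. Therefore
$$\langle\psi,e\rangle+t\inf\psi=\|\psi\|_2^2+\langle\psi,\varphi\rangle.\tag{7}$$

**Lemma 1:** *Under **A.2** and **A.3**(a), problem (3) has a measurable minimizer $f_n=1+\varphi$ with $\int\varphi=0$ and $\|\varphi(\cdot,x)\|\le C\gamma$. The score satisfies $\|\psi_n(\cdot,z)\|\le C\gamma\,1\{t(z)\le C\gamma\}$ and $E[\psi_n(u,z_i)\mid x_i]=0$ for every $u$. Moreover,*
$$E\big[\langle\psi_n,e\rangle+t\inf\psi_n\big]=E\|\psi_n\|_2^2=J_n.\tag{8}$$

**Proof.** By **A.3**(a) with $\varepsilon=\underline c/2$, there is $K_1$ such that
$$e\le K_1\gamma-\underline c\,t/2,\qquad \|e\|\le K_1\gamma+Ct.$$
For $M\ge1$, let $\mathcal F=\{\varphi:\int\varphi=0,\ \varphi\le K_1\gamma,\ \operatorname{Lip}(\varphi)\le M\gamma\}$. This set is convex and compact.

Suppose $\varphi\in\mathcal F$ takes the value $-d<0$. Then $\varphi\le-d/2$ on an interval of length at least $\min\{l_0/2,\ d/(2M\gamma)\}$, where $l_0$ is the smallest gap in $\mathcal T\cup\{0,1\}$. Since $\int\varphi_-=\int\varphi_+\le K_1\gamma$, we get $d\le C\sqrt M\gamma$, with $C$ independent of $M$.

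If the projection (6) differs from $\varphi$, then $e>\varphi$ somewhere. This forces $t\le C\sqrt M\gamma$ and hence $\|e\|\le C\sqrt M\gamma$. Fix $M$ so large that the last bound is at most $M\gamma$. Then (6) maps $\mathcal F$ into itself for every $z$. So does its conditional mean given $x_i=x$, which we denote by $\Pi_x$. As an average of projections, $\Pi_x$ is nonexpansive in $L^2$.

Let $V_x(\varphi)$ be the conditional mean of the squared distance from $\varphi$ to its projection. Keeping the projections fixed and replacing $\varphi$ by their mean gives
$$V_x(\Pi_x\varphi)\le V_x(\varphi)-\|\Pi_x\varphi-\varphi\|_2^2 .$$
The increments of the iterates $\Pi_x^k0$ therefore tend to zero, and any cluster point is a fixed point. By nonexpansiveness the whole sequence converges to it. The limit $\varphi(\cdot,x)$ is thus measurable in $x$.

The fixed point equation says $E[\psi_n\mid x_i]=0$. It holds at every $u$, because functions with finite $\|\cdot\|$ are determined by their values almost everywhere. The function $V_x$ is convex on $L^2$ with gradient $-2E[\psi_n\mid x_i=x]$ at $\varphi$, so $\varphi$ is a minimizer. The stated bounds follow from those above, and (8) follows from (7). ∎

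**Lemma 2:** *Let $\mu$ have no atoms. Let $(y^*,r)\perp z\mid x$, with $r\mid x\sim U(0,1)$. Let $\omega(r,z)\in[0,1]$ be measurable and nonincreasing in $r$, equal to one for $r<t(z)-\rho$ and to zero for $r>t(z)+\rho$. Let $Q$ be the observable law when $\Pr(s=0\mid y^*,r,z)=\omega(r,z)$. Then every test based on $n$ observations satisfies $E_QT_n\le\sup_{Q'\in H_0(\rho)}E_{Q'}T_n$.*

**Proof.** Partition the space of $z$ into $N$ cells of mass $1/N$, and give the cells independent uniform variables $U_1,\dots,U_N$. For $z$ in cell $j$, let $\tilde t(z)$ be the Lebesgue measure of $\{r:\omega(r,z)>U_j\}$. Then $|\tilde t-t|\le\rho$. For each realization of the $U_j$, setting $v=1-r$ and $\tilde p=1-\tilde t$ gives a member of $H_0(\rho)$.

Average the resulting sample distributions over the $U_j$. Given $z_1,\dots,z_n$ in distinct cells, this mixture coincides with the conditional distribution under $Q^n$. The cells fail to be distinct with probability at most $n^2/N$. Let $N\to\infty$. ∎

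**Lemma 3:** *Let $X_i$ be finitely many independent variables with $|X_i|\le B$ and $\sum_iEX_i=0$. As $\kappa\to\infty$, uniformly over such collections,*
$$\Pr\Big(\sum_iX_i>\zeta_\alpha\max\Big\{\big(\textstyle\sum_iX_i^2\big)^{1/2},\kappa B\Big\}\Big)\le\alpha+o(1).$$

**Proof.** Take $B=1$, and let $S^2=\sum_i\operatorname{Var}X_i$. If $S^2\le\kappa$, Chebyshev's inequality bounds the probability by $1/(\zeta_\alpha^2\kappa)$. Otherwise $\sum_iX_i^2$ has mean at least $S^2>\kappa$ and variance at most its mean. It is therefore at least $(1-\kappa^{-1/4})S^2$ with probability at least $1-\kappa^{-1/2}$. The Berry–Esseen error for $\sum_iX_i/S$ is $O(\kappa^{-1/2})$, which gives the claim. ∎

### Proof of Theorem 1

The plan is to construct a law $Q_n$ at the right distance from $P_n$, represent it as in Lemma 2, and apply the Neyman–Pearson lemma.

*Step 1: the law $Q_n$.* Let $C_0$ bound $\|1/\bar c\|$ for every average $\bar c$ of $c(\cdot,v)$ over an interval of $v$. By Lemma 1 and **A.3**(a), we can fix $K$ such that
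$$\psi_n(\cdot,z)=0\quad\text{and}\quad\|\varphi\|+\|g_n\|\le\frac{t(z)}{36C_0}\qquad\text{whenever }t(z)>K\gamma.\tag{9}$$
Call such $z$ *far*, and the others *near*.

Let $\ell=f_n+\psi_n-h_n$, which is nonnegative with integral $t$. For near $z$, $\|\ell\|\le C_1\gamma$ for a constant $C_1$. Fix $\varepsilon\in(0,1)$; the constants do not depend on it. Define
$$\ell^\varepsilon=\frac{t(\ell+\varepsilon\gamma)}{t+\varepsilon\gamma}\quad\text{for near }z,\qquad \ell^\varepsilon=\ell\quad\text{for far }z.$$
Then $\int\ell^\varepsilon=t$. For near $z$ we also have $0\le\ell^\varepsilon\le C_1\gamma$ and
$$\|\ell^\varepsilon-\ell\|_2^2\le\frac{\varepsilon^2\gamma^2}{(t+\varepsilon\gamma)^2}\,C_1\gamma t\le C_1\varepsilon\gamma^2.\tag{10}$$
Let $Q_n$ have $z_i\sim\mu$ and selected rank subdensity $f_n-\ell^\varepsilon$. It has propensity score $p$ and agrees with $P_n$ at every far $z$.

*Step 2: a latent ordering.* By **A.4**, choose $\Delta=\Delta_n$ with $1/\Delta$ an integer and
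$$\Delta=o(\rho_n),\qquad\gamma+\sup_z\|g_n\|=o(\Delta).$$
Given $x$, let the latent rank have density $f_n$. Divide this population into blocks with rank subdensities
$$f_j(u)=\int_{1-j\Delta}^{1-(j-1)\Delta}c(u,v)\,dv+1\{j=1\}\varphi(u,x),\qquad j=1,\dots,1/\Delta.$$
These are positive, have mass $\Delta$ each, and sum to $f_n$. Arrange the blocks in order of $j$, and order the individuals within them as follows.

- Block 1 starts with a subblock of subdensity $\beta(u)=C_1\gamma\exp\{C_1R(u)/\varepsilon\}$, sorted by increasing $u$. This is possible because $\beta\le f_1$ for large $n$. The rest of the block follows, also sorted by $u$.
- Each block $j\ge2$ is split by a fair coin. The first half is sorted by increasing $u$, and the second half by decreasing $u$.

Let $r$ be the fraction of the population preceding an individual. It is uniform given $x$, and the ordering depends on $z$ only through $x$. For each $z$ we now find nonselection probabilities $\omega$, nonincreasing along this ordering, under which the unselected have rank subdensity $\ell^\varepsilon$.

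For near $z$, put $\omega=\ell^\varepsilon/\beta\le1$ on the initial subblock and $\omega=0$ elsewhere. Since $\operatorname{Lip}(\log(\ell+\varepsilon\gamma))\le C_1/\varepsilon$, the ratio is nonincreasing in $u$, as required.

For far $z$, put
$$k=\max\{0,\lceil t/\Delta\rceil-2\},\qquad\lambda=\frac{t-k\Delta}{6\Delta}.$$
Then $0<\lambda\le1/3$ and $6\lambda\Delta\ge\min\{t,\Delta\}$. By **A.1**, $k+3\le1/\Delta$. Define
$$\xi=\frac{\ell-\sum_{j\le k}f_j-\lambda(3f_{k+1}+2f_{k+2}+f_{k+3})}{f_{k+2}}.$$
Here $\ell=\int_p^1c(\cdot,v)dv+\varphi-g_n$. The terms of the numerator involving $c$ reduce to the difference of two integrals of $c(\cdot,v)$. Both are taken against positive measures of mass $6\lambda\Delta$ on the same interval of length $3\Delta$. By **A.2**, their difference has norm at most $C\lambda\Delta^2$.

By (9) and the choice of $\Delta$, the remaining terms have norm at most
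$$\|\varphi\|+\|g_n\|\le\frac{\min\{t,\Delta\}}{36C_0}\le\frac{\lambda\Delta}{6C_0}.$$
The norm is submultiplicative and $\|1/f_{k+2}\|\le C_0/\Delta$. Hence $\|\xi\|\le\lambda/3$ for large $n$, uniformly in $z$.

Set $\omega=1$ on the first $k$ blocks, $3\lambda$ on block $k+1$, $\lambda$ on block $k+3$, and zero afterwards. On the first and second halves of block $k+2$, respectively, set
$$\omega^\pm(u)=2\lambda+\xi(u)\pm\frac\lambda3\,(2-R(u)).$$
Then $\omega^+$ is nonincreasing in $u$ with values in $[2\lambda,3\lambda]$, and $\omega^-$ is nondecreasing in $u$ with values in $[\lambda,2\lambda]$. So $\omega$ is nonincreasing along the ordering. The average of $\omega^+$ and $\omega^-$ is $2\lambda+\xi$, so the unselected have subdensity exactly $\ell$.

In both cases $\omega=1$ for $r<t-3\Delta$ and $\omega=0$ for $r>t+3\Delta$. Since $3\Delta\le\rho_n$, Lemma 2 with $y^*=F^{-1}(u|x)$ gives $\limsup E_{Q_n}T_n\le\alpha$.

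*Step 3: the likelihood ratio.* For one observation, $dP_n/dQ_n=1+W$, where $W=0$ at far $z$ and
$$W=s\,\frac{\psi_n+\ell^\varepsilon-\ell}{f_n-\ell^\varepsilon}\quad\text{at near }z.$$
The denominator is $1+O(\gamma)$, $|W|\le C\gamma$ and $E_{Q_n}W=0$. By Lemma 1, (10) and **A.3**(b), $nJ_n$ is bounded and
$$(nE_{Q_n}W^2)^{1/2}\le\sqrt{nJ_n}+C\sqrt\varepsilon+o(1).$$
Take any subsequence on which the left side converges, say to $\sigma_\varepsilon$. A second order expansion and Lindeberg's theorem give $\sum_i\log(1+W_i)\Rightarrow N(-\sigma_\varepsilon^2/2,\sigma_\varepsilon^2)$ under $Q_n$. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(\sigma_\varepsilon-\zeta_\alpha)$. Letting $\varepsilon\to0$ completes the proof. ∎

### Proof of Theorem 2

(i) Under (1), the variables $X_i=\psi_n(F(y_i^*|x_i),z_i)$ are independent. They have mean zero by Lemma 1. Also $\psi_i^-\le X_i$ and $\psi_i^+\ge|X_i|$. Since $\zeta_\alpha>0$, rejection implies the event in Lemma 3.

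(ii) Pass to a subsequence with $nJ_n\to\sigma^2\in(0,\infty)$. By (8), $E\psi_i^-=J_n$. On the support of the score, $h_n=1+O(\gamma)$ and $t=O(\gamma)$. Hence
$$nE(\psi_i^\pm)^2=nJ_n+O(n\gamma^3G(C\gamma))\to\sigma^2 .$$
The summands are $O(\gamma)$, so the numerator of (5) converges in distribution to $N(\sigma^2,\sigma^2)$. As $\kappa_nB_n\to0$, the denominator converges in probability to $\sigma$. ∎

### Proof of Proposition 1

Let $\psi(u,z)=m(u,z)-E[m(u,z_i)\mid x_i=x,\,p(z_i)=p(z)]$. Under (1), the variable $1\{v_i\le p(z_i)\}\psi(F(y_i^*|x_i),z_i)$ has mean zero. Thus $|E\,s_i\psi(u_i,z_i)|\le C\rho_n$ on $H_0(\rho_n)$. Under $P_n$ this expectation equals $\gamma_nE\|\psi\|_2^2>0$. Reject when the sample mean exceeds half of that value. By Chebyshev's inequality, both error probabilities tend to zero. ∎

### Proof of Theorem 3

By Lemma 1 and the homogeneity of $D$, for every sufficiently large $M$,
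$$J_n=\gamma^2\min_{\|\varphi\|\le M,\ \int\varphi=0}E\,D(e/\gamma-\varphi).$$
Write $r=t/\gamma$. For such $\varphi$, both $D(e/\gamma-\varphi)$ and $D(m_j-rc(\cdot,1)-\varphi)$ vanish when $r$ exceeds a constant $K_M$. For $r\le K_M$, **A.2** and **A.5** give
$$e/\gamma=m_w-rc(\cdot,1)+o(1)$$
uniformly, and both $e/\gamma$ and $m_w-rc(\cdot,1)$ integrate to $-r$. Translating a feasible $k$ shows that $\sqrt D$ is 1-Lipschitz in $L^2$ among functions with the same integral. The $o(1)$ term therefore contributes $o(\gamma^2G(\gamma))$ to $J_n$.

Next, $\mu\{w=j,\,t\le r\gamma\}/G(\gamma)\to\pi_jr^{1+\eta}$ uniformly on $[0,K_M]$. The functions $r\mapsto D(m_j-rc(\cdot,1)-\varphi)$ are nonincreasing and uniformly bounded. Their integrals thus converge uniformly in $\varphi$. So $J_n/(\gamma^2G(\gamma))$ converges to the minimum of the limiting criterion over $\|\varphi\|\le M$. This holds for all large $M$, so that minimum equals $J_\infty$. Regular variation gives $n\gamma^2G(\gamma)\to\theta^{3+\eta}$.

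If $J_\infty=0$, a minimizer satisfies $m_j\le\varphi+rc(\cdot,1)$ almost everywhere, for all $j$ and almost all $r>0$. Letting $r\to0$ and comparing integrals gives $m_j=\varphi$ for all $j$. Conversely, if the $m_j$ are equal, take $\varphi=m_j$. ∎

### Proof of Theorem 4

(i) Condition on $\hat p$, all the $z_i$, and both pilot subsamples. The latent outcomes in the main subsample remain i.i.d. Since $\sum_i\hat\psi_i(y)=0$ for every $y$, the means of $X_i=\hat\psi_i(y_i^*)$ sum to zero. Apply Lemma 3 as in the proof of Theorem 2(i).

(ii) Put $\sigma^2=\theta^{3+\eta}J_\infty>0$. By part (i) and Theorems 1 and 3, it suffices to bound the power from below. We use Potter's bounds (Bingham et al., 1987, Theorem 1.5.6): for $\lambda\ge1$ and $\lambda r$ small,
$$\tfrac12\lambda^{(1+\eta)/2}\le G(\lambda r)/G(r)\le2\lambda^{2+\eta}.$$
Vectors in $\mathbb R^L$ are identified with step functions on $L$ equal intervals of $[0,1]$. Inequalities below hold with probability tending to one.

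*Step 1: the pilot estimates.* By **A.6** and regular variation, $\hat\delta/\delta\to1$ in probability. Retained individuals have $t_i\le2b$ and, uniformly, $|\hat t_i-t_i|=O_p(\delta/\log n)$. In each pilot and each group $w=j$, their number is at least
$$N'=\delta^{-2}(\log n)^{(1+\eta)/2}/(CL).$$
The empirical distribution function of their $\hat t_i/b$ converges to $r^{1+\eta}$ on $[0,1]$. Hence the normalized Gram matrices of $(1,\hat t_i/b)$ have a nonsingular limit.

Let $0=\tau_0<\dots<\tau_L=1$ be the benchmark ranks of the interval endpoints. The observed ranks in the first pilot have conditional densities $1+O(b)$. Hoeffding's inequality therefore gives $\max_l|\tau_l-l/L|\le Cb$.

Put $\nu_l=L(\tau_l-\tau_{l-1})=1+O(Lb)$ and $e^L_{il}=L\int_{\tau_{l-1}}^{\tau_l}e(u,z_i)\,du$. The regression response has conditional mean $\nu_l+e_{il}^L$. By **A.2** and **A.5**, this is affine in $\hat t_i$ within each group, up to $O_p(b^2+\delta/\log n)$. The sampling error of the fitted values is $O_p(L^{3/2}/\sqrt{N'})$, uniformly over $l$ and the window.

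The entries of $\nu+e_i^L$ average $p(z_i)$, so the added constant in step 3 of the construction is of no larger order. Thus $\hat e_i=\hat h_i-\nu$ satisfies $\int\hat e_i=-\hat t_i$ and
$$\max_{i,l}|\hat e_{il}-e^L_{il}|+\max_i|\hat t_i-t_i|=O_p(\delta\epsilon_n),\qquad\epsilon_n=(\log n)^{-a_0},\tag{11}$$
for some $a_0>0$. Replacing $\tau_l$ by $l/L$ changes $e^L_{il}$ by only $O(Lb^2)$. Note that $\epsilon_nL^A\to0$ for every fixed $A$.

Subtracting $\nu$ from all $k_i$ leaves $\hat\psi_i$ unchanged. From now on, therefore, $k_i\ge\hat e_i$ and $\int k_i=0$. Put $\hat S=\sum_i\|\hat\psi_i\|_2^2$.

*Step 2: $\hat S\ge\sigma^2-o_p(1)$.* Let $\mathcal I$ be the set of main individuals with $t_i\le C\gamma$, with $C$ as in Lemma 1. They are all retained, and their number is of order $\delta^{-2}$.

Let $\psi_i=\psi_n(\cdot,z_i)$, and let $\psi_i'$ be $\psi_i$ minus the average of these functions over $\mathcal I$. Given $\mathcal I$, the $\psi_i/\gamma$ are i.i.d. with mean zero and bounded norm $\|\cdot\|$. The uniform law of large numbers gives $\sup|\psi_i'-\psi_i|=o_p(\delta)$.

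Since $\sum_{\mathcal I}\psi_i'=0$, and $k_i-\hat e_i$ is nonnegative with integral $\hat t_i$,
$$\hat S\ge\sum_{\mathcal I}\big\{2\langle\psi_i',k_i-\bar k\rangle-\|\psi_i'\|_2^2\big\}\ge\sum_{\mathcal I}\big\{2\langle\psi_i',\hat e_i\rangle+2\hat t_i\inf\psi_i'-\|\psi_i'\|_2^2\big\}.$$
On $\mathcal I$ we have $\|e(\cdot,z_i)\|\le C\delta$. By (11) and $L\to\infty$, it follows that $\|\hat e_i-e(\cdot,z_i)\|_2=o_p(\delta)$ uniformly. The last sum therefore equals
$$\sum_{\mathcal I}\big\{2\langle\psi_i,e(\cdot,z_i)\rangle+2t_i\inf\psi_i-\|\psi_i\|_2^2\big\}+o_p(1).$$
By (8), this sum has mean $(1+o(1))nJ_n\to\sigma^2$. Its variance is $O(\delta^2)$.

*Step 3: localization.* At the optimum each $k_i$ is the projection of $\bar k$, so $k_i=\max\{\hat e_i,\bar k-a_i\}$ by (6). Suppose $\bar k_l>\max_i\hat e_{il}$ for some $l$. Averaging coordinate $l$ over $i$ forces every $a_i$ to be zero. Then $k_i\ge\bar k$ for all $i$, so $\hat S=0$, contrary to Step 2.

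By (11) and **A.5**,
$$-C(\delta+t_i)\le\hat e_{il}\le C\delta-\underline c\,t_i .$$
It follows that $\bar k\le C\delta$. As $\bar k$ has mean zero, also $\bar k\ge-CL\delta$. Consequently $\hat\psi_i=0$ unless $t_i\le CL\delta$, and $|\hat\psi_i|\le CL\delta$ for all $i$. By Potter's bound, only $O_p(\delta^{-2}L^{2+\eta})$ scores are nonzero.

*Step 4: the statistic.* Condition as in part (i). Since $\sum_i\hat\psi_i=0$, the mean of the numerator of (5) is
$$\sum_i\big\{\langle\hat\psi_i,e_i^L\rangle+t_i\inf\hat\psi_i\big\}.$$
With $(\hat e_i,\hat t_i)$ in place of $(e_i^L,t_i)$, this equals $\hat S$ by (7). By (11) and Step 3, the replacement costs $O_p(L^{3+\eta}\epsilon_n)=o_p(1)$.

Each retained individual has $\nu+e_i^L=1+O(Lb)$, $t_i=O(b)$ and $\int\hat\psi_i=0$. By Step 3, the conditional variance of the numerator and the conditional mean of $\sum_i(\psi_i^+)^2$ are thus both $\hat S+o_p(1)$. The conditional variance of the latter sum is $O_p(\delta^2L^{6+\eta})=o_p(1)$. Also $B_n\log n\to0$.

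By Step 2 and the Berry–Esseen theorem, the conditional rejection probability is
$$\Phi(\hat S^{1/2}-\zeta_\alpha)+o_p(1)\ge\Phi(\sigma-\zeta_\alpha)-o_p(1).$$
Taking expectations completes the proof. ∎
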